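# Discontinuous Domination Structures and Generalized Quasi-vector Equilibrium Problems: An Exact Criterion for Three Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang and Yu proved that generalized quasi-vector equilibrium problems with continuous cone-quasiconvex objectives on compact convex sets are solvable under two semi-continuity conditions on the domination structure. We keep their other hypotheses and ask how far the cones may vary without any continuity. For every $m\ge3$, three cones arbitrarily close to $R^m_+$ suffice to destroy existence. In $R^3$ we obtain an exact criterion. Let $K,L\ne R^3$ be solid closed convex cones with $K\setminus\{0\}\subset\operatorname{int}L$. All such problems with cones between $K$ and $L$ are solvable if and only if no simplicial cone $S$ satisfies $K\subset S$ and $S\setminus\{0\}\subset\operatorname{int}L$. For two coaxial circular cones, the critical ratio of radii is infinite for $m=2$, equals $2$ for $m=3$, and lies between $\sqrt2$ and $\sqrt3$ for $m\ge4$.

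**Mathematics Subject Classifications.** 90C29, 90C33, 90C47

**Key words:** existence, generalized quasi-vector equilibrium, quasiconvexity, variable domination structure

## 1. Introduction and Preliminaries

Variable domination structures go back to Yu [14]. Existence theorems for vector equilibria under such a structure $C(\cdot)$ usually assume that the complement $W(\cdot)$ of $\operatorname{int}C(\cdot)$ is closed or upper semi-continuous (see [3, 10]). Chen, Yang and Yu [4, Theorem 3.2] assume that both $C$ and $W$ are upper semi-continuous, which makes their version of the Gerstewitz function [7] continuous. Continuity of cone-valued maps and of scalarizations is studied further in [6, 9].

For abstract economies, the open graph condition of [13] has been weakened to the existence of regular local selections of the strict preferences [8]. This is still a local regularity condition. For cone-convex objectives, linear scalarization removes the need for regularity whenever all the cones lie in one half-space (Remark 2.1).

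In this paper, we treat the cone-quasiconvex objectives of [4], with values in $R^m$, and assume only that the cones lie between two fixed cones. The structure may be discontinuous at every point. In contrast with the convex case, the answer depends on the shape of the cones. For the Pareto cone with $m\ge3$, continuity cannot be replaced by any positive bound on the size of the jumps. Among solid pointed closed convex cones in $R^3$, only the simplicial ones have this defect. Circular cones tolerate jumps of a size independent of $m$.

Throughout, $m\ge2$, cones are closed and convex, and *solid* means having nonempty interior. A cone in $R^3$ is *simplicial* if it is generated by a basis. Let $Y\subset E$ and $D\subset Z$ be nonempty compact convex subsets of locally convex Hausdorff spaces.

DEFINITION 1.1 [11]. For a cone $C$, a map $f:Y\to R^m$ is $C$-quasiconvex if $\{v\in Y:f(v)\in a-C\}$ is convex for every $a\in R^m$.

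Let $Q:Y\to2^Y$, $V:Y\to2^D$, $g:E\to R^m$ and $f:Y\times D\times Y\to R^m$ be given, and let $C$ assign a cone to each point of $R^m$. The problem (GQEP) of [4] asks for $\bar y\in Q(\bar y)$ and $\bar z\in V(\bar y)$ with
$$f(\bar y,\bar z,\bar y)-f(\bar y,\bar z,v)\notin\operatorname{int}C(g(\bar y)),\quad\forall v\in Q(\bar y).$$

DEFINITION 1.2. (GQEP) is *admissible* if

(i) $f$ is continuous, and each $f(y,z,\cdot)$ is $C(g(y))$-quasiconvex;

(ii) $Q$ is continuous, $V$ is upper semi-continuous, and both have nonempty closed convex values.

No continuity of $C$ or $g$ is required. In our counterexamples $g$ is linear.

DEFINITION 1.3. A pair $(K,L)$ of cones in $R^m$ is *nested* if $K$ is solid, $L\neq R^m$ and $K\setminus\{0\}\subset\operatorname{int}L$. It is *solvable* if every admissible problem with $K\subset C(\cdot)\subset L$ has a solution.

We use the following standard results.

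LEMMA 1.1.

(i) (Fan–Glicksberg [1]) *A set-valued map of $Y\times D$ into itself with closed graph and nonempty convex values has a fixed point.*

(ii) (Berge [1]) *If $\psi$ is continuous on $Y\times D\times Y$, then $\max_{v\in Q(y)}\psi(y,z,v)$ is continuous, and the map giving the maximizers has closed graph.*

(iii) (Borsuk [5]) *A continuous map of the closed unit ball of $R^d$ into $R^d$ has a zero if its restriction to the sphere is homotopic in $R^d\setminus\{0\}$ to an odd map.*

(iv) [12] *The closed convex hull $\overline{\operatorname{co}}\,N$ of a compact set $N\subset Y$ is the set of barycenters of Radon probability measures on $N$.*

By separation, if a map $N(\cdot)$ with values in $Y$ has closed graph, then so does $\overline{\operatorname{co}}\,N(\cdot)$.

Section 2 develops a scalarization which needs to capture only one extreme point of the dual base. Section 3 contains the counterexample and the criterion in $R^3$. Section 4 treats circular cones.

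## 2. A Partial Scalarization Function

Fix a nested pair $(K,L)$ and put $d=m-1$. Choose coordinates $R^m=R\times R^d$ such that $(1,0)\in\operatorname{int}K$ and the first coordinate is nonnegative on $L$. We regard a vector $\sigma=(t,x)$ as the affine function
$$\sigma[b]=t+\langle x,b\rangle,\quad b\in R^d.$$
For $K\subset C\subset L$, the compact convex set
$$B(C)=\{b:\sigma[b]\ge0,\ \forall\sigma\in C\}$$
represents a base of the dual cone. Thus $\sigma\in C$ if and only if $\sigma\ge0$ on $B(C)$, and $\sigma\in\operatorname{int}C$ if and only if $\sigma>0$ on $B(C)$. With $B^-=B(L)$ and $B^+=B(K)$, we have
$$0\in B^-\subset B(C)\subset B^+,\qquad B^-\subset\operatorname{int}B^+.$$

DEFINITION 2.1. For a nonempty compact set $H\subset R^d$, let $\zeta_H(\sigma)=\min_{b\in H}\sigma[b]$.

For $H=B(C)$ this is, up to signs, the scalarization in [4, Proposition 2.2].

Consider an admissible problem with cones between $K$ and $L$. For $p=(y,z)$, write $Q_p=Q(y)$, $B_p=B(C(g(y)))$ and
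$$\sigma(p,v)=f(y,z,y)-f(y,z,v)=(t(p,v),x(p,v)).$$
Note that $\sigma(p,y)=0$. The set $P=\{(y,z):y\in Q(y),\ z\in V(y)\}$ is compact, and nonempty by Lemma 1.1(i). A point $p\in P$ is a solution exactly when
$$A_p=\{v\in Q_p:\zeta_{B_p}(\sigma(p,v))>0\}$$
is empty. When $p$ is fixed, we write $\sigma(v)$ and $x(v)$.

The next lemma is due to Benoist, Borwein and Popovici [2]. We include the short finite-dimensional proof.

LEMMA 2.1. *If $b$ is an extreme point of $B_p$, then $v\mapsto\sigma(p,v)[b]$ is quasiconcave. In particular, $A_p$ is convex.*

*Proof.* Let $\mu=\min\{\sigma(v_1),\sigma(v_2)\}$ on $B_p$, and let $c<\mu(b)$. The convex hull of the graph of $\mu$ is compact, and its only point over $b$ is $(b,\mu(b))$. Hence there is an affine function $a\le\mu$ on $B_p$ with $a[b]>c$. The convex set $\{v:\sigma(v)-a\in C(g(y))\}$ contains $v_1$ and $v_2$. So $\sigma(v)[b]>c$ on $[v_1,v_2]$. ∎

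The following lemma adapts the auxiliary utility argument of Shafer and Sonnenschein [13].

LEMMA 2.2. *Let $\Omega\subset P\times Y$ be relatively open, and suppose that each section $\Omega(p)$, $p\in P$, meets $Q_p$. Then there are $p=(y,z)\in P$ and a compact set $M\subset\Omega(p)\cap Q_p$ with $y\in\overline{\operatorname{co}}\,M$.*

*Proof.* For $q\in P$, choose $v_q\in\Omega(q)\cap Q_q$. Choose a continuous function $\psi_q\ge0$ on $Y\times D\times Y$ which is positive at $(q,v_q)$ and vanishes on $(P\times Y)\setminus\Omega$. By Lemma 1.1(ii) and compactness, a finite sum $\psi$ of these functions satisfies $\max_{Q_p}\psi(p,\cdot)>0$ for all $p\in P$.

For $p\in Y\times D$, let $M(p)$ be the set of maximizers. The map $p\mapsto\overline{\operatorname{co}}\,M(p)\times V(y)$ has a fixed point. This point lies in $P$, so $M(p)\subset\Omega(p)$ there. ∎

PROPOSITION 2.1. *Let $H:P\to2^{B^+}$ have closed graph, and suppose that each $H(p)$ contains an extreme point of $B_p$. Then, for some $p\in P$,*
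$$\zeta_{H(p)}(\sigma(p,v))\le0,\quad\forall v\in Q_p.$$

*Proof.* Otherwise Lemma 2.2 applies to the open set $\{(p,v):\zeta_{H(p)}(\sigma(p,v))>0\}$. Take $p$ and $M$ from that lemma, and an extreme point $b\in H(p)$ of $B_p$. The function $\sigma(\cdot)[b]$ has a positive lower bound on $M$, and hence on $\overline{\operatorname{co}}\,M$ by Lemma 2.1. This contradicts $\sigma(y)=0$. ∎

REMARK 2.1. If every $f(y,z,\cdot)$ is $C(g(y))$-convex, then $t(p,\cdot)$ is concave. The same proof with $H(p)=\{0\}$ then gives a solution, whatever the nested pair. This is the usual linear scalarization.

The sets $H(p)$ which we need are the following. For $s\in\partial B^+$, the *shadow* of $B^-$ from $s$ is
$$\operatorname{Sh}(s)=\{b\in B^+:[s,b]\cap B^-\ne\varnothing\}.$$
The map $\operatorname{Sh}$ has closed graph. We say that $s\in\partial B^+$ *marks* $\sigma$ if
$$\zeta_{B^-}(\sigma)>\max\{0,\sigma[s]\}.$$
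This is an open condition, and it implies $\langle x,s\rangle<0$ for $\sigma=(t,x)$.

LEMMA 2.3.

(i) *If $s$ marks $\sigma$, then $\sigma>0$ on $\operatorname{Sh}(s)$.*

(ii) *Let $d=2$, and suppose that no triangle $T\subset B^+$ has $B^-\subset\operatorname{int}T$. Then every compact convex set $B$ with $B^-\subset B\subset B^+$ has an extreme point in every shadow.*

*Proof.* (i) If $c=\lambda s+(1-\lambda)b\in B^-$ with $\lambda\in[0,1]$, then $(1-\lambda)\sigma[b]=\sigma[c]-\lambda\sigma[s]>0$.

(ii) Fix $s$. For $c\in B^-$, let $e(c)\in\operatorname{Sh}(s)$ be the last point of $B$ on the ray from $s$ through $c$. Suppose that no $e(c)$ is extreme. Then $e(c)$ lies in the relative interior of a unique maximal segment $F(c)\subset\partial B$.

Since $e(c)$ is the last point, the ray is transversal to $F(c)$, and $B$ lies in the closed half-plane which is bounded by the line of $F(c)$ and contains $s$. Nearby rays therefore leave $B$ through the relative interior of the same segment. As $B^-$ is connected, $F(c)=F$ is constant.

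Choose $b_1,b_2$ in the relative interior of $F$ so that the compact set $e(B^-)$ lies strictly between them. The triangle $T=\operatorname{co}\{s,b_1,b_2\}\subset B^+$ satisfies $B^-\subset\operatorname{int}T\cup(b_1,b_2)$. By hypothesis, $B^-$ must meet $(b_1,b_2)$. Thus $F$ meets $\operatorname{int}B^+$, and so $b_1,b_2\in\operatorname{int}B^+$. A slight dilation of $T$ about $s$ now contradicts the hypothesis. ∎

## 3. Generalized Quasi-equilibrium Problems with Discontinuous Cones

We begin with the counterexample. It applies in particular to $S=R^m_+$, $m\ge3$.

THEOREM 3.1. *Let $S=S_1\times S_2\subset R^{m_1}\times R^{m_2}$, where $S_1,S_2$ are solid pointed cones, $m_1\ge1$ and $m_2\ge2$. There are linear maps $T_0,T_1,T_2$, arbitrarily close to the identity, and an admissible problem without solutions in which $C$ takes only the values $C_i=T_i^{-1}S\supset S$. In this problem $Y$ is a disc in $R^2$, $Q\equiv Y$, $D$ is a point and $g$ is linear.*

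*Proof.* Choose $a_0\in\operatorname{int}S_1$. Let $a_1,a_2$ generate a two-dimensional section of $S_2$ which meets $\operatorname{int}S_2$. Regard these as vectors of $R^m$. Every combination of $a_0,a_1,a_2$ with positive coefficients lies in $\operatorname{int}S$.

There are linear functionals $\psi_0,\psi_1,\psi_2$, nonnegative on $S$, with $\psi_i(a_j)=\delta_{ij}$. Indeed, take $\psi_0$ from the dual of $S_1$, and let $\psi_1$ and $\psi_2$ support $S_2$ at $a_2$ and $a_1$, respectively. For $\varepsilon>0$, define
$$T_0a=a+\varepsilon\psi_0(a)(a_1+a_2),\qquad T_ia=a+\varepsilon\psi_i(a)a_0,\quad i=1,2.$$
These maps are invertible and send $S$ into $S$.

Let $Y=\{y\in R^2:|y|\le3\}$ and $\|y\|=\max\{|y_1|,|y_2|\}$. For $u\in R^2$ and $\tau\in R$, put
$$k_i=\tfrac12\|y\|(1+\tau-u_i)^+,\qquad \ell=\big(\langle y,u\rangle+\|y\|(1+\tau)\big)^+,$$
$$\nu=1+\tau-\min\{u_1,u_2\},\qquad h=(\nu+1)^+-\nu^+,$$
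$$F(y,u,\tau)=\varepsilon(h-\ell)a_0+(\ell+k_1)a_1+(\ell+k_2)a_2.\tag{1}$$
Set $f(y,v)=F(y,v-y,0)$, which is continuous. The variable $\tau$ is needed only in Section 4. Let $g$ be an injective linear map, and let
$$C(g(y))=\begin{cases}C_0,&y=0,\\ C_1,&y\ne0,\ |y_2|\ge|y_1|,\\ C_2,&|y_1|>|y_2|.\end{cases}$$
Off the range of $g$, let $C=C_0$.

We first check quasiconvexity. For $i=1,2$,
$$T_iF=\varepsilon(h+k_i)a_0+(\ell+k_1)a_1+(\ell+k_2)a_2.\tag{2}$$
The last two coefficients are convex in $(u,\tau)$. If $\nu\le0$ then $k_i=0$, and if $\nu\ge0$ then $h=1$. Hence $\{h+k_i\le c\}$ equals $\{\nu\le c-1\}$ for $0\le c<1$, and $\{k_i\le c-1\}$ for $c\ge1$. So the first coefficient is quasiconvex. Since $S$ is a product, $T_if(y,\cdot)$ is $S$-quasiconvex, that is, $f(y,\cdot)$ is $C_i$-quasiconvex. At $y=0$ we have $F=\varepsilon ha_0$, with $h$ quasiconvex and $a_0\in C_0$, so $f(0,\cdot)$ is $C_0$-quasiconvex.

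Next, we show that no $y$ is a solution. Let $|y_2|=\|y\|=\mu>0$. Take $u=\lambda(1,-3\operatorname{sgn}y_2)$ with $\lambda>0$ small, and let $|\tau|\le\lambda/4$. Since $\langle y,u\rangle\le-2\lambda\mu$, we have $y+u\in Y$. In passing from $(0,0)$ to $(u,\tau)$, the function $h$ remains $1$, while
$$\Delta\ell\le-\tfrac{14}8\lambda\mu,\qquad\Delta k_1\le-\tfrac38\lambda\mu,\qquad\Delta k_2\le\tfrac{13}8\lambda\mu.$$
All three coefficients of $T_1F$ decrease strictly. Hence $f(y,y)-f(y,y+u)\in\operatorname{int}C_1$. The case $|y_1|>|y_2|$ is symmetric.

For $y=0$, take $u=(2,2)\in Y$ and $|\tau|<1$. Then $h<1$, so $F(0,0,0)-F(0,u,\tau)$ is a positive multiple of $a_0$. Finally, $a_0\in\operatorname{int}C_0$, because $T_0a_0=a_0+\varepsilon(a_1+a_2)$. ∎

For three objectives, this example is the only obstruction.

THEOREM 3.2. *A nested pair $(K,L)$ in $R^3$ is solvable if and only if there is no simplicial cone $S$ with $K\subset S$ and $S\setminus\{0\}\subset\operatorname{int}L$.*

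*Proof.* If $S$ exists, the three cones of Theorem 3.1 lie between $K$ and $L$ for small $\varepsilon$. So the pair is not solvable.

Suppose that $S$ does not exist. Then Lemma 2.3(ii) applies, since a triangle $T$ as in that lemma would give $S=\{\sigma:\sigma\ge0\text{ on }T\}$. Assume that some admissible problem with cones between $K$ and $L$ has no solution. We shall select shadows continuously and contradict Proposition 2.1.

The set
$$P'=\{p\in P:\zeta_{B^+}(\sigma(p,v))\le0,\ \forall v\in Q_p\}$$
is closed. For $p\in P'$, put
$$I_p=\{v\in Q_p:\zeta_{B^-}(\sigma(v))>0\},\qquad U_p=\{v\in Q_p:\max_{b\in B_p}\sigma(v)[b]>0\}.$$
Then $\varnothing\ne A_p\subset I_p\subset U_p$. By Lemma 2.1, $U_p$ is star-shaped about each point of $A_p$. Moreover, $x(v)\ne0$ on $U_p$, for otherwise $\sigma(v)$ would be a positive constant. Hence $-x(\cdot)$ has a continuous polar angle $\alpha_p:U_p\to R$, unique up to a multiple of $2\pi$.

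Let $s(\theta)$ be the point of $\partial B^+$ with polar angle $\theta$. For $v\in I_p$, define
$$J_p(v)=\{\theta\in R:|\theta-\alpha_p(v)|<\pi/2,\ s(\theta)\text{ marks }\sigma(v)\}.$$
The marks of $\sigma(v)$ are the points of $\partial B^+$ in an open half-plane. They form a nonempty open arc, because $B^-\subset\operatorname{int}B^+$. So $J_p(v)$ is a nonempty open interval. Call $v,v'\in I_p$ *linked* if $J_p(v)\cap J_p(v')\ne\varnothing$. We shall show that

(a) any two points of $I_p$ are joined by a finite chain of linked points, so that $J_p=\bigcup_{v\in I_p}J_p(v)$ is an interval;

(b) $\alpha_p(v')-\alpha_p(v)$ is continuous on $\{(p,v,v'):p\in P',\ v,v'\in I_p\}$;

(c) there is a continuous map $\hat s:P'\to\partial B^+$ such that each $\hat s(p)$ marks $\sigma(p,v)$ for some $v\in Q_p$.

To show (a), note that each point of $I_p$ is linked to all nearby points of $I_p$. So the convex set $A_p$ lies in one chain class. It remains to link a given $v\in I_p\setminus A_p$ to a point of $A_p$. Choose $v^*\in A_p$ and
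$$0<\delta<\min\{\zeta_{B_p}(\sigma(v^*)),\ \zeta_{B^-}(\sigma(v))\}.$$
There is $u\in[v^*,v]$ with $\zeta_{B_p}(\sigma(u))=\delta$; in particular $u\in A_p$. Choose extreme points $b,\hat b$ of $B_p$ with $\sigma(u)[b]=\delta$ and $\sigma(v)[\hat b]>\delta$. Since $\sigma(v^*)>\delta$ on $B_p$, Lemma 2.1 gives
$$\sigma(\cdot)[b]\le\delta<\sigma(\cdot)[\hat b]\quad\text{on }[u,v].$$
Thus $\langle x(\cdot),\hat b-b\rangle>0$ on $[u,v]$, and so $|\alpha_p(u)-\alpha_p(v)|<\pi$. We also have
$$\sigma(u)[b]\le\zeta_{B^-}(\sigma(u)),\qquad\sigma(v)[b]<\zeta_{B^-}(\sigma(v)).$$
Moving $b$ slightly towards a mark of $\sigma(u)$ makes both inequalities strict. Moving it then radially outward to $\partial B^+$ preserves them, since $0\in B^-$. We obtain a common mark. Its polar angles in $J_p(u)$ and $J_p(v)$ differ by less than $2\pi$, so they coincide. This proves (a).

To show (b), join $v$ to $v'$ by a chain $v=v_0,\dots,v_k=v'$ of linked points, with $k\ge1$. Let $s_i$ be a common mark of $\sigma(p,v_{i-1})$ and $\sigma(p,v_i)$. Let $(\tilde p,\tilde v_0,\tilde v_k)$ be a point of the domain near $(p,v,v')$. By lower semi-continuity of $Q$, there are $\tilde v_i\in Q_{\tilde p}$ near $v_i$ for $0<i<k$.

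The point $s_i$ still marks $\sigma(\tilde p,\tilde v_{i-1})$ and $\sigma(\tilde p,\tilde v_i)$. By Lemma 2.3, both functions are positive at a common extreme point of $B_{\tilde p}$, however much $B_{\tilde p}$ differs from $B_p$. By Lemma 2.1, the polygonal path $\tilde v_0\cdots\tilde v_k$ lies in $U_{\tilde p}$. In the same way, $v_0\cdots v_k$ lies in $U_p$. Along these paths, $x(\tilde p,\cdot)$ and $x(p,\cdot)$ trace uniformly close curves in $R^2\setminus\{0\}$. Their increments of angle are therefore close, which proves (b).

To show (c), choose for each $q\in P'$ a point $v_q\in I_q$ and a mark $s_q$ of $\sigma(q,v_q)$. Choose an open neighborhood $O_q$ of $q$ in $P'$ and a convex open neighborhood $N_q$ of $v_q$ in $Y$ such that, for $p\in O_q$, the set $Q_p\cap N_q$ is nonempty and $s_q$ marks $\sigma(p,v)$ for all $v\in N_q$.

Let $\theta_q(p)\in J_p$ be the polar angle of $s_q$ which lies in $J_p(v)$ for $v\in Q_p\cap N_q$. It does not depend on $v$, because $Q_p\cap N_q$ is connected. The differences $\theta_q(p)-\theta_{q'}(p)$ do not depend on the normalization of $\alpha_p$. They are continuous on $O_q\cap O_{q'}$, by (b) and lower semi-continuity of $Q$. Take a finite partition of unity $\{\lambda_q\}$ subordinate to $\{O_q\}$, and put
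$$\theta(p)=\sum_q\lambda_q(p)\theta_q(p).$$
By (a), $\theta(p)\in J_p$. On $O_{q'}$ we have $\theta=\theta_{q'}+\sum_q\lambda_q(\theta_q-\theta_{q'})$, where $\theta_{q'}$ is constant modulo $2\pi$. Hence $\hat s(p)=s(\theta(p))$ is continuous, and (c) holds.

By Tietze's theorem and radial projection, $\hat s$ extends continuously to an open neighborhood of $P'$ in $P$. Let $O$ be the set of $p$ in this neighborhood for which $\hat s(p)$ marks $\sigma(p,v)$ for some $v\in Q_p$. Then $O$ is open and contains $P'$. (If $P'$ is empty, take $O=\varnothing$.) Define
$$H(p)=\begin{cases}\operatorname{Sh}(\hat s(p)),&p\in O,\\ B^+,&p\in P\setminus O.\end{cases}$$
This map has closed graph. By Lemma 2.3 and the definition of $P'$, each $H(p)$ contains an extreme point of $B_p$, and $\zeta_{H(p)}(\sigma(p,v))>0$ for some $v\in Q_p$. This contradicts Proposition 2.1. ∎

COROLLARY 3.1. *Let $K_0\subset R^3$ be a solid pointed cone. There is a solvable nested pair $(K,L)$ with $K\setminus\{0\}\subset\operatorname{int}K_0$ and $K_0\setminus\{0\}\subset\operatorname{int}L$ if and only if $K_0$ is not simplicial.*

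*Proof.* If $K_0$ is simplicial, apply Theorem 3.2 with $S=K_0$. Otherwise, choose coordinates with $0\in\operatorname{int}B(K_0)$, and consider the pairs given by $B^\pm=(1\pm1/n)B(K_0)$, $n\ge2$. If none were solvable, Theorem 3.2 would give triangles converging to $B(K_0)$. Then $B(K_0)$ would be a triangle, a contradiction. ∎

## 4. Circular Cones

Let $\Gamma_\rho=\{(t,x)\in R\times R^{m-1}:|x|\le\rho t\}$. Then $B(\Gamma_\rho)=\mathbb B(1/\rho)$, where $\mathbb B(r)$ is the closed Euclidean ball of radius $r$ about $0$. Define
$$\beta_3=2,\qquad\beta_{m+1}=\sqrt{1+\beta_m}.$$
Thus $\beta_4=\sqrt3$, and $\beta_m$ decreases to $(1+\sqrt5)/2$.

THEOREM 4.1. *Let $\rho>1$.*

(i) *Every nested pair in $R^2$ is solvable.*

(ii) *In $R^3$, the pair $(\Gamma_1,\Gamma_\rho)$ is solvable if and only if $\rho\le2$.*

(iii) *In $R^m$, the pair $(\Gamma_1,\Gamma_\rho)$ is solvable if $\rho\le\sqrt2$.*

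(iv) *In $R^m$, $m\ge3$, the pair $(\Gamma_1,\Gamma_\rho)$ is not solvable if $\rho>\beta_m$.*

*Proof of (ii).* Suppose that a triangle in $\mathbb B(1)$ contains $\mathbb B(1/2)$ in its interior. The lines of its sides cut off three closed arcs which cover the unit circle, yet each is shorter than $2\pi/3$. This is impossible. On the other hand, an inscribed equilateral triangle has inradius $1/2$. Now apply Theorem 3.2.

*Proof of (i) and (iii).* We may take $B^+=\mathbb B(1)$ and $B^-=\mathbb B(r)$. In (iii), $r\ge1/\sqrt2$. In (i), $d=1$ and $r=0$, after enlarging the pair and rescaling.

Assume that an admissible problem has no solution. By compactness, there is $\eta>0$ such that $\max_{v\in Q_p}\zeta_{B^-}(\sigma(p,v))>\eta$ on $P$. Put
$$N(p)=\{v\in Q_p:\zeta_{B^-}(\sigma(p,v))\ge\eta\}.$$
For a unit vector $w$, let $H_w=\{b\in B^+:\langle b,w\rangle\ge r\}$. Every $B_p$ has an extreme point in $H_w$. The component of any $b\in H_w$ orthogonal to $w$ has norm at most $r$. Since $\zeta_{B^-}(t,x)=t-r|x|$, we obtain
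$$v\in N(p),\ \langle x(p,v),w\rangle\ge-\eta/2\quad\Longrightarrow\quad\sigma(p,v)\ge\eta/2\ \text{ on }H_w.\tag{3}$$

Let $P_0$ be the set of $p\in P$ such that $\sigma(p,y')\le0$ on $B_p$ for some $y'\in\overline{\operatorname{co}}\,N(p)$. We claim that, for each $p\in\overline{P_0}$, some $v\in Q_p$ satisfies $\sigma(p,v)>0$ on $B^+$.

Take a net $p_j\to p$ in $P_0$ whose points $y_j'$ converge to some $y'\in\overline{\operatorname{co}}\,N(p)$. For each $w$, choose extreme points $b_j(w)\in H_w$ of $B_{p_j}$, and let $b(w)$ be a cluster point. Passing to the limit, we find that $\sigma(p,\cdot)[b(w)]$ is quasiconcave and
$$\sigma(y')[b(w)]\le0.\tag{4}$$

Write $y'$ as the barycenter of a probability measure $\mu$ on $N(p)$. Choose a continuous $\chi:R\to[0,1]$ which vanishes on $(-\infty,-\eta/2]$ and satisfies $\chi(a)+\chi(-a)=1$. Let
$$d\mu_w=\chi(\langle x(v),w\rangle)\,d\mu,$$
so that $\mu_w+\mu_{-w}=\mu$. If $\mu_w\ne0$, let $\gamma(w)\in Q_p$ be the barycenter of its normalization. By (3),
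$$\sigma(\gamma(w))[b]\ge\eta/2\quad\text{whenever }b\in H_w\text{ and }\sigma(\cdot)[b]\text{ is quasiconcave}.\tag{5}$$
By (4) and (5), $\mu_w\ne\mu$ for all $w$, and hence $\mu_w\neq0$ for all $w$. The map $\gamma$ is weakly continuous, and so continuous, because $Y$ is compact.

Since $y'\in[\gamma(w),\gamma(-w)]$, quasiconcavity together with (4) and (5) gives $\sigma(\gamma(-w))[b(w)]\le0$. Using this for both $w$ and $-w$, we get
$$\langle x(\gamma(w)),b(w)-b(-w)\rangle>0>\langle x(\gamma(-w)),b(w)-b(-w)\rangle.$$
Therefore $x(\gamma(w))-\lambda x(\gamma(-w))$, $0\le\lambda\le1$, is a homotopy without zeros from $x\circ\gamma$ to an odd map.

Fix $v^*\in A_p$. By Lemma 1.1(iii), the map $\lambda w\mapsto x((1-\lambda)v^*+\lambda\gamma(w))$ has a zero in the unit ball. So $x(v)=0$ for some $w$ and some $v\in[v^*,\gamma(w)]$. At an extreme point of $B_p$ in $H_w$, both $\sigma(v^*)$ and $\sigma(\gamma(w))$ are positive, and hence so is $\sigma(v)$. Thus $\sigma(v)$ is a positive constant, which proves the claim.

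By the claim, Lemma 2.2 applies to
$$\Omega=\{(p,v):\zeta_{B^+}(\sigma(p,v))>0\}\cup\{(p,v):p\notin\overline{P_0},\ \zeta_{B^-}(\sigma(p,v))>\eta\}.$$
Take $p=(y,z)$ and $M$ from that lemma. If $p\in\overline{P_0}$, then $\sigma(v)>0$ on $B^+$ for all $v\in M$. This is impossible, as in the proof of Proposition 2.1.

If $p\notin\overline{P_0}$, then $y\notin\overline{\operatorname{co}}\,N(p)$. So the compact set $M'=\{v\in M:\zeta_{B^-}(\sigma(v))\le\eta\}$ is nonempty, and $y\in[v_1,v_2]$ for some $v_1\in\overline{\operatorname{co}}\,N(p)$ and $v_2\in\overline{\operatorname{co}}\,M'$. Since $p\notin P_0$, we have $\sigma(v_1)[b]>0$ at some extreme point $b$ of $B_p$. Since $\sigma(v)>0$ on $B^+$ for all $v\in M'$, we also have $\sigma(v_2)[b]>0$. Hence $\sigma(y)[b]>0$, a contradiction.

*Proof of (iv).* By a *scheme of ratio* $r_2/r_1$ in $R^d$ we mean a compact convex set $Y\subset R^d$, compact sets $G_y$ $(y\in Y)$ with $\mathbb B(r_1)\subset\operatorname{co}G_y\subset\mathbb B(r_2)$, and a finite sum
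$$F(y,u,\tau)=\sum_k\omega_k(y,u,\tau)c_k,\qquad c_k\in R^{1+d},$$
such that the following hold for some constants $c,\kappa>0$.

(S1) Each $\omega_k\ge0$ is continuous on $Y\times R^d\times R$. It is convex and Lipschitz in $(u,\tau)$, with a constant independent of $y$, and it vanishes when $\tau\le-c(1+|u|)$.

(S2) For $b\in G_y$, the function $F(y,\cdot,\cdot)[b]$ is nonnegative and quasiconvex.

(S3) For each $y$, there is $u$ with $y+u\in Y$ such that $F(y,u,\tau)<F(y,0,0)$ on $G_y$ whenever $|\tau|\le\kappa|u|$.

A scheme yields an admissible problem without solutions. Indeed, take $f(y,v)=F(y,v-y,0)$, $Q\equiv Y$, an injective linear $g$, and $C(g(y))=\{\sigma:\sigma\ge0\text{ on }G_y\}$, with any one of these cones off $g(Y)$. After rescaling the variable $b$, its cones lie between $\Gamma_1$ and $\Gamma_{r_2/r_1}$.

For $d=2$, formula (1) gives schemes of every ratio greater than $2$. Take $B(S)$ to be an equilateral triangle centered at $0$, take $\varepsilon$ small, and let $G_y$ be the vertex set of $B(C(g(y)))$. The $\omega_k$ are $k_1,k_2,\ell,(\nu+1)^+$ and $\nu^+$. The proof of Theorem 3.1 gives the conditions with $c=2$ and $\kappa=1/13$.

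It remains to turn a scheme of ratio $q$ in $R^d$ into one of ratio $\sqrt{1+q}/r$ in $R^{d+1}$, for any $r\in(0,1)$. Rescale so that $r_1=q^{-1/2}$ and $r_2=q^{1/2}$. Denote the new coordinates by $y_0,u_0,b_0$. Let $Y'=Y\times[-1,1]$ and
$$G'_{(y,y_0)}=\begin{cases}(G_y\times\{1\})\cup(\mathbb B(r_2)\times\{-1\}),&y_0\ne0,\\ \mathbb B(r)\subset R^{d+1},&y_0=0.\end{cases}$$
A truncated circular cone of height $2$ with radii satisfying $r_1r_2=1$ is circumscribed about the unit ball. Hence all the sets $\operatorname{co}G'$ lie between $\mathbb B(r)$ and $\mathbb B(\sqrt{1+q})$.

Regard the $c_k$ as affine functions independent of $b_0$. Put
$$e^\pm=\tfrac12(1\pm b_0),\qquad\tau'=\tau+(c+2)u_0,$$
$$\nu=\tau'+c(1+|u|),\qquad h=(\nu+1)^+-\nu^+,$$
and define
$$F'=|y_0|F(y,u,\tau')+he^++\Big(\Lambda_1|y_0|\sum_k\omega_k(y,u,\tau')+\Lambda_2\big(|y_0|(1+\tau)+y_0u_0\big)^+\Big)e^-.$$
Here $\Lambda_1\ge|c_k[b]|$ for all $k$ and all $b\in\mathbb B(r_2)$, and $\Lambda_2>0$ is chosen below. Condition (S1) holds with a larger constant $c$.

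We check (S2). Let $y_0\ne0$. At a point of $\mathbb B(r_2)\times\{-1\}$, the value of $F'$ is a nonnegative combination of nonnegative convex functions. At $(b,1)\in G_y\times\{1\}$, the value is $|y_0|F[b]+h$. Here $F=0$ if $\nu\le0$, and $h=1$ if $\nu\ge0$. So the sublevel set at level $a$ is $\{\nu\le a-1\}$ for $0\le a<1$, and $\{|y_0|F[b]\le a-1\}$ for $a\ge1$. Both are convex. If $y_0=0$, then $F'=he^+$, where $h$ is nonnegative and quasiconvex and $e^+>0$ on $\mathbb B(r)$.

We check (S3). If $y_0=0$, take $(u,u_0)=(0,-1)$. For $|\tau|\le1$, this lowers $h$ from $1$ to $0$.

For $y_0\ne0$, fix $\delta>0$ with $\delta\operatorname{diam}Y\le1/2$ and $(c+3)\delta\le\kappa$. Take $u$ from (S3) for $y$, put $u_0=-\delta|u|\operatorname{sgn}y_0$, and let $|\tau|\le\delta|u|/2$. The new point lies in $Y'$, and $|\tau'|\le\kappa|u|$. On $G_y\times\{1\}$, the value of $F'$ decreases strictly, since $F$ does and $h$ starts at its maximum. On $\mathbb B(r_2)\times\{-1\}$, the term containing $\Lambda_2$ decreases by at least $\Lambda_2\delta|y_0||u|/2$. The other terms change by at most a constant times $|y_0||u|$, where the constant is independent of $y$, $y_0$ and $\Lambda_2$. A large $\Lambda_2$ therefore gives (S3), with new constant $\delta/(2\sqrt{1+\delta^2})$.

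By induction, $R^{m-1}$ carries schemes of every ratio greater than $\beta_m$. ∎

## 5. Conclusions

We determined exactly when, for three objectives, the semi-continuity hypotheses of [4, Theorem 3.2] can be replaced by a nested pair of bounds on the cones. The only obstruction is a simplicial cone between the bounds. For two objectives there is no obstruction, while for $m\ge3$ arbitrarily small jumps near the Pareto cone can destroy existence. For circular cones the critical ratio is $2$ when $m=3$. When $m\ge4$ we showed only that it lies in $[\sqrt2,\beta_m]$. Its exact value, and a criterion for general nested pairs in these dimensions, are not settled here.
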